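# Characterizing spheres and projective spaces via a univariate Christoffel function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The univariate Christoffel function (UCF) of Grivet, Henrion, Lasserre and Travé-Massuyès scores a point using only its distances to the data. It is an upper bound for a multivariate Christoffel function, and we determine where this bound is asymptotically exact. Consider a positive continuous density on a compact semialgebraic set of pure dimension, possibly singular or disconnected. We prove that asymptotic equality on a set of positive measure forces the support to contain a whole round sphere, or a whole real, complex, quaternionic or octonionic projective space in its Veronese embedding. We also identify the set where equality holds. In all cases, the fraction of the mean multivariate score retained by the UCF has an explicit limit, independent of the density. Among connected full-dimensional supports in $\mathbb R^d$, this limit is maximal only for balls, where it is asymptotic to $\sqrt{2/(\pi d)}$.

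**Key words.** Christoffel function, anomaly detection, pluripotential theory, planar geodesics, Veronese embedding.

**AMS subject classifications.** 42C05, 32U35, 53C40, 62G07

## 1. Introduction

The Christoffel function (CF) of a measure $\mu$ at a point $x$ is the least squared $L^2(\mu)$-norm of a polynomial of given degree that equals one at $x$. Its reciprocal is a useful anomaly score [11], but the number of unknown coefficients is prohibitive in high dimension. Grivet et al. [8] therefore minimize only over polynomials in $\|y-x\|^2$, in the spirit of the needle polynomials of Kroó and Lubinsky [10]. The resulting UCF needs only a matrix of size $n+1$ in degree $n$. They argue that the geometry of the data survives this reduction because the center $x$ moves with the query. This raises the question studied here: *how much does the UCF lose, and for which data does it lose nothing?*

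One family of lossless examples is classical. For the uniform measure on a sphere or a projective space, the reproducing kernel depends only on the distance. The difficulty is the converse, when no symmetry is assumed and equality is required only in the limit, on a small part of the data.

Known asymptotic results do not decide this question. Berman, Boucksom and Witt Nyström [2] identify the weak limit of the normalized multivariate score as an equilibrium measure, which is rarely explicit. On compact nonsingular real algebraic varieties, Berman and Ortega-Cerdà [3] bound the score from both sides, up to unspecified constants. Huang [9] has recently obtained explicit pointwise limits for ordinary polynomials on centrally symmetric convex bodies. In geometry, Veronese embeddings have been characterized by extremal properties of their normal curvatures [14, 15]. Like those works, we finish with the classification of submanifolds with planar geodesics [13, 16]. Our starting point, however, contains no assumption on curvature, and the support need not be a manifold.

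### Contribution

We compare the UCF with the CF $\widehat\Lambda_n$ of the smallest vector space that contains its trial polynomials for all centers. For data on a sphere, $\widehat\Lambda_n$ is the usual CF of degree $n$.

**A complete description of the lossless case.** Let the support $\Omega$ be semialgebraic of pure dimension $m$. Our main result, Theorem 3.8, describes, up to null sets, where the ratio of the two functions tends to one in measure. This happens at $x$ exactly when two conditions hold:

- $x$ lies on an $m$-dimensional round sphere or Veronese projective space $M$ that is entirely contained in $\Omega$;
- the distances from $x$ to points of $\Omega$ take only finitely many values above $\operatorname{diam}M$.

The key step is a barrier argument (Lemma 3.5). It shows that a discrepancy at *any* order between two notions of distance on $\Omega$ causes a loss in the *leading* term of the score.

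**An explicit efficiency.** The ratio of the two mean scores converges. For connected $\Omega$, the limit involves only the distance to the farthest point and an algebraic degree. Among all closed connected smooth submanifolds, algebraic or not, it equals one only for round spheres and Veronese projective spaces.

**The best full-dimensional support.** Among connected full-dimensional semialgebraic supports, balls are the only maximizers of the efficiency. Their efficiency decays like $d^{-1/2}$, whereas that of cubes decays exponentially.

### Structure

Section 2 fixes the setting and states the results that we quote. Section 3 proves the characterization. Section 4 treats smooth manifolds, full-dimensional supports and outliers. Section 5 discusses limitations.

## 2. Background: the two Christoffel functions

### 2.1. The univariate and the lifted Christoffel function

Unless stated otherwise, $\Omega\subset\mathbb R^d$ is a compact semialgebraic set whose nonempty relatively open subsets all have the same dimension $m\ge1$. We write $\sigma$ for $m$-dimensional Hausdorff measure on $\Omega$, and $\mu=f\sigma$ is a probability measure with $f$ continuous and positive. The volume of the unit ball of $\mathbb R^m$ is $\kappa_m$. Standard facts on semialgebraic sets are taken from [4].

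As in [8], let $g_x(y)=\|y-x\|^2$, let $\nu_x$ be the pushforward of $\mu$ by $g_x$, and let $a_x,b_x$ be the minimum and maximum of $g_x$ on $\Omega$. For a measure $\nu$ on $\mathbb R$, put
$$\Lambda_n^\nu(t)=\min\Big\{\int q^2\,d\nu:\ \deg q\le n,\ q(t)=1\Big\}.$$
The UCF is $\Lambda_n^{\nu_x}(0)$.

**Definition 2.1 (Lifted CF).** Let $\mathcal P_n$ be the space of polynomials of degree at most $n$ in $(y,\|y\|^2)$, and let
$$\widehat\Lambda_n(x)=\min\Big\{\int p^2\,d\mu:\ p\in\mathcal P_n,\ p(x)=1\Big\}.$$

The trial polynomials $q\circ g_x$, with $x\in\mathbb R^d$ and $\deg q\le n$, span $\mathcal P_n$. Indeed, they include the $n$th powers of a dense set of affine forms in $(y,\|y\|^2)$. With $\Lambda^\mu_{2n}$ the usual CF of degree $2n$, we have
$$\Lambda_{2n}^\mu(x)\le\widehat\Lambda_n(x)\le\Lambda_n^{\nu_x}(0).\tag{2.1}$$
The inequality between the outer terms is the one proved in [8].

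Let $Z\subset\mathbb C^d$ be the Zariski closure of $\Omega$. Its irreducible components $Z_i$ have dimension $m$. Let $\widehat Z$ be its image under $z\mapsto(z,z\cdot z)$, where the dot product is bilinear, and let $\delta=\deg\widehat Z$. Expanding in an orthonormal basis and using the Hilbert polynomial of $\widehat Z$ gives
$$\int\widehat\Lambda_n^{-1}\,d\mu=\dim\mathcal P_n|_\Omega=:N_n\sim\delta\,n^m/m!.\tag{2.2}$$

**Definition 2.2 (Efficiency).** For a Borel set $E\subset\Omega$ with $\mu(E)>0$, let
$$\operatorname{eff}_n(E)=\int_E\Lambda_n^{\nu_x}(0)^{-1}\,d\mu(x)\Big/\int_E\widehat\Lambda_n(x)^{-1}\,d\mu(x)\ \in(0,1].$$

Let $\Omega^\circ$ be the set of nonsingular points of $Z$ in $\Omega$ near which $\Omega=Z\cap\mathbb R^d$. It is a real-analytic manifold, open and dense in $\Omega$, and $\dim(\Omega\setminus\Omega^\circ)<m$. An analytic chart of $\Omega^\circ$ extends locally to a holomorphic chart of $Z$ in which $\Omega$ is $\mathbb R^m$. We call such a chart *real* and write its coordinates as $z=\xi+i\eta$.

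### 2.2. Two results from potential theory

The first result is due to Danka and Totik [6] for finite unions of intervals. We use the version for general compact supports [5, Theorem 1.2]. Regularity of measures is meant in the sense of Stahl and Totik [17].

**Theorem 2.3 (Danka–Totik, Danka).** *Let $\nu$ be a regular measure with compact support $S\subset[0,\infty)$. Suppose that $d\nu=w(t)t^\alpha dt$ on some interval $[0,t_0)$, with $\alpha>-1$ and $w$ positive and continuous at $0$. Let $\omega_S$ be the equilibrium density of $S$, and let $c=2\pi\lim_{t\downarrow0}\sqrt t\,\omega_S(t)$. Then*
$$\lim_{n\to\infty}n^{2\alpha+2}\Lambda_n^\nu(0)=w(0)\,\Gamma(\alpha+1)\Gamma(\alpha+2)\,(2/c)^{2\alpha+2}.$$

We abbreviate plurisubharmonic to psh and set $dd^c=\frac i\pi\partial\bar\partial$. The second result combines Theorem B and Section 1.2 of [2].

**Theorem 2.4 (Berman–Boucksom–Witt Nyström).** *Let $L$ be a big line bundle on a connected projective manifold $Y$ of dimension $m$. Let $K\subset Y$ be compact and nonpluripolar, and let $\phi$ be a continuous weight on $L|_K$. Let $\phi_K^*$ be the regularized supremum of the psh weights that are at most $\phi$ on $K$.*

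*Let $\mu$ be a finite measure on $K$ that charges no pluripolar set. Assume that every psh weight which is at most $\phi$ $\mu$-a.e. is at most $\phi$ on $K$. Then the diagonal $B_n$ of the reproducing kernel of $H^0(Y,nL)$ in $L^2(e^{-2n\phi}\mu)$ satisfies*
$$\sup_KB_n=e^{o(n)},\qquad n^{-m}B_n\,\mu\to(dd^c\phi_K^*)^m/m!\quad\text{weakly}.$$
*The limit is carried by $K$, charges no pluripolar set, and has mass $\operatorname{vol}(L)/m!$.*

We also use two standard properties of the Monge–Ampère operator on locally bounded psh functions [18]. It is continuous along decreasing sequences, and it vanishes on an open set if and only if the function is maximal there.

### 2.3. Veronese manifolds

**Definition 2.5 (Veronese manifold).** A *Veronese manifold* is a subset of $\mathbb R^d$ that is similar either to a unit sphere $\mathbb S^m$, $m\ge1$, or to
$$\{P:\ P=P^*,\ P^2=P,\ \operatorname{tr}P=1\}$$
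with the Frobenius norm. Here $P$ ranges over square matrices of a fixed size at least $3$ over $\mathbb R$, $\mathbb C$ or $\mathbb H$, or over $3\times3$ octonionic matrices.

Such a manifold $M$ is a connected real algebraic set contained in a sphere. It is two-point homogeneous, and its geodesics are circles of Euclidean diameter $\operatorname{diam}M$ [13, 16]. The following converse, from [13], does not require completeness.

**Theorem 2.6 (Little).** *Let a connected submanifold of $\mathbb R^d$ have dimension at least two, and suppose that each of its geodesics lies in a $2$-plane. Then it is an open subset of an affine subspace or of a Veronese manifold.*

## 3. A characterization of the lossless case

We study the normalized scores
$$u_n(x)=\frac{f(x)}{n^m\Lambda_n^{\nu_x}(0)}\ \le\ \widehat\omega_n(x)=\frac{f(x)}{n^m\widehat\Lambda_n(x)},\qquad x\in\Omega.$$
We first find their limits, and then determine where the limits agree.

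### 3.1. The limit of the univariate score

Let $x\in\Omega^\circ$. The set $\operatorname{supp}\nu_x=g_x(\Omega)$ is a finite union of intervals and points. Removing its isolated points leaves
$$S_x=[0,\alpha_1]\cup[\alpha_2,\alpha_3]\cup\dots\cup[\alpha_{2\ell},\alpha_{2\ell+1}].$$
We use the classical formulas for such sets [19]. Put $A_x(t)=\prod_{j=1}^{2\ell+1}(\alpha_j-t)$. The equilibrium density of $S_x$ is $|P_x(t)|/(\pi\sqrt{t|A_x(t)|})$, where $P_x(t)=\prod_{j=1}^\ell(\beta_j-t)$ has one zero in each open gap. The coefficients of $P_x$ are the unique solution of the linear conditions $\int P_x(t)|tA_x(t)|^{-1/2}dt=0$, one for each gap. Define
$$\Theta_x(r)=\int_0^r\frac{2P_x(s^2)}{\sqrt{A_x(s^2)}}\,ds=\sum_{j\ge0}c_j(x)\,r^{2j+1},\qquad c(x):=c_0(x)>0.\tag{3.1}$$
The Green function $G_x$ of $\mathbb C\setminus S_x$ with pole at infinity, extended by zero on $S_x$, satisfies
$$G_x(r^2)=|\operatorname{Im}\Theta_x(r)|,\qquad r\in\mathbb C,\ |r|^2<\alpha_1.\tag{3.2}$$
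If $S_x=[0,b]$, then $\Theta_x(r)=2\arcsin(r/\sqrt b)$ and $c(x)=2/\sqrt b$. This applies with $b=b_x$ whenever $\Omega$ is connected.

**Lemma 3.1.** *For every $x\in\Omega^\circ$,*
$$\lim_{n\to\infty}u_n(x)=u(x):=\kappa_m\big(c(x)/2\pi\big)^m.$$

*Proof.* On each of the finitely many connected components of $\Omega^\circ$, the semialgebraic function $g_x$ has finitely many critical values. Moreover, $g_x(\Omega^\circ)$ is a dense semialgebraic subset of $\operatorname{supp}\nu_x$. So all but finitely many points of $\operatorname{supp}\nu_x$ are values of $g_x$ at noncritical points. Hence $\nu_x$ has a positive density a.e. on $S_x$, and it is regular by the Erdős–Turán criterion [17, Chapter 4].

By the Morse lemma, $g_x=|\xi|^2$ in suitable coordinates centered at $x$ and orthonormal at $x$. Thus $d\nu_x=w(t)t^{m/2-1}dt$ near $0$, with $w$ continuous and $w(0)=f(x)\pi^{m/2}/\Gamma(m/2)$. Apply Theorem 2.3 with $\alpha=m/2-1$ and $c=c(x)$. ∎

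By analytic cell decomposition, $\Omega$ is covered, up to a $\sigma$-null set, by finitely many disjoint connected open subsets of $\Omega^\circ$ on which $\ell$ is constant and the $\alpha_j$ are analytic. We call these sets *cells*. The substitution $t=\alpha_{2j-1}+(\alpha_{2j}-\alpha_{2j-1})\sin^2\vartheta$ shows that the gap integrals are analytic on each cell. Therefore $\Theta_x(r)$ is jointly analytic in $x$ and small $r$ there.

### 3.2. The limit of the multivariate score

Let $Y_i$ be a resolution of the projective closure of $\widehat Z_i$ that is an isomorphism over the nonsingular points. The pullback $L$ of $\mathcal O(1)$ is big, with volume $\deg\widehat Z_i$. We identify $\Omega^\circ\cap Z_i$ with a subset of $Y_i$ and let $K_i$ be its closure.

We trivialize $L$ over the affine part and take $\phi=0$ on $K_i$. Psh weights then become psh functions bounded above by $\log^+\|(z,z\cdot z)\|+O(1)$. Let $V$ be the function equal to $\phi_{K_i}^*$ on the affine part of each $Y_i$. It is nonnegative and locally bounded.

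**Lemma 3.2.** *The sequence $\widehat\omega_n$ is uniformly integrable. It converges weakly in $L^1(\sigma)$ to a function $\widehat\omega$ with $\widehat\omega\,\sigma=(dd^cV)^m/m!$. In a real chart, $V$ vanishes on $\mathbb R^m$ and is maximal off $\mathbb R^m$.*

*Proof.* We check the hypotheses of Theorem 2.4. A pluripolar set meets $\mathbb R^m$ in a null set, so $K_i$ is nonpluripolar and $\mu$ charges no pluripolar set.

By Wiener's criterion, a function that is subharmonic near $0\in\mathbb C$ and nonpositive a.e. on $(0,\varepsilon)$ is nonpositive at $0$. Let $\psi$ be psh, with $\psi\le0$ $\mu$-a.e. on $K_i$. Restricting $\psi$ to the complexification of a generic real line through a given point shows that $\psi\le0$ on $\Omega^\circ\cap Z_i$. By curve selection, every point of $K_i$ is the endpoint of an analytic arc in this set. Restricting to the complexified arc gives $\psi\le0$ on $K_i$, so Theorem 2.4 applies.

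The same argument applies to $\psi=V$, which is nonpositive on $K_i$ outside a pluripolar set. Thus $V=0$ on $K_i$. Its Monge–Ampère measure is carried by $K_i$, so $V$ is maximal elsewhere.

The space $\mathcal P_n|_\Omega$ embeds isometrically in $\bigoplus_iH^0(Y_i,nL)$, and so $\widehat\Lambda_n^{-1}\le B_n$. By (2.2), both sides have integral $(1+o(1))\delta n^m/m!$. It follows that $\widehat\omega_n\sigma\to(dd^cV)^m/m!$ weakly. The sets $K_i\setminus\Omega^\circ$ lie in proper algebraic subsets, so the limit does not charge them. Hence, for every $\varepsilon>0$, there is a compact $C\subset\Omega^\circ$ with
$$\limsup_{n\to\infty}\int_{\Omega\setminus C}\widehat\omega_n\,d\sigma<\varepsilon.$$

It remains to bound $\widehat\omega_n$ locally uniformly on $\Omega^\circ$. Take a real chart containing the closed unit polydisc, and let $p\in\mathcal P_n$ have $\|p\|_{L^2(\mu)}=1$. On the polydisc, $|p|\le e^{nV}\sup_\Omega|p|\le e^{O(n)}$. So a Taylor polynomial $T$ of degree $O(n)$ approximates $p$ to within $1$ on $[-\frac12,\frac12]^m$, and $T$ has bounded $L^2$-norm on this cube. Orthonormal Legendre polynomials are uniformly bounded on compact subsets of the open interval. Expanding $T$ in their products gives $|T|^2=O(n^m)$ on $[-\frac14,\frac14]^m$. The same bound holds for $|p|^2$, as required. ∎

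Since $u_n\le\widehat\omega_n$, Vitali's theorem now gives
$$u_n\to u\ \text{ in }L^1(\sigma),\qquad 0<u\le\widehat\omega\quad\sigma\text{-a.e.}\tag{3.3}$$

### 3.3. A criterion for strict loss

Fix a cell $U\subset Z_i$. Let $\mathfrak g$ be $c(x)^2$ times the metric induced on $U$ by $\mathbb R^d$. Extend $g_x$ by $g_x(z)=(z-x)\cdot(z-x)$ and put
$$H(x,z)=\Theta_x\big(\sqrt{g_x(z)}\big)^2.$$
This is a power series in $g_x(z)$. It is analytic in $x\in U$ and holomorphic in $z\in Z$ near $x$.

**Lemma 3.3.** *For $x\in U$ and $z\in Z$ near $x$, locally uniformly in $x$,*
$$V(z)\ge\big|\operatorname{Im}\sqrt{H(x,z)}\big|.\tag{3.4}$$
*In a real chart centered at a point of $U$, with $\mathfrak g(0)=I$,*
$$V(\xi+i\eta)\ge(1-o(1))\,|\eta|\qquad\text{as }\xi+i\eta\to0.\tag{3.5}$$

*Proof.* The function $G_x\circ g_x$ is psh. It has the required growth because $g_x$ is affine in $(z,z\cdot z)$. Each connected component of $\Omega^\circ\cap Z_i$ is Zariski dense in $Z_i$. So $g_x$ is nonconstant on that component and maps it into $S_x$. Hence $G_x\circ g_x$ vanishes on $K_i$ and is at most $V$. Now (3.2) gives (3.4).

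For (3.5), take $x=\xi$ and observe that $H(\xi,\xi+i\eta)=-(1+o(1))|\eta|^2$. ∎

The next lemma rests on the relation between normal slopes and equilibrium densities found by Bedford and Taylor [1]. Gradients are taken along $\Omega$, in the induced Euclidean metric.

**Lemma 3.4.** *Let $x_0\in U$. Let $\Psi$ be holomorphic near $x_0$ in $Z$ and real on $\Omega$, with $\operatorname{Im}\Psi\le V$. If $\|\nabla\Psi(x_0)\|>c(x_0)$, then $\widehat\omega>u$ a.e. in a neighborhood of $x_0$.*

*Proof.* Use a real chart centered at $x_0$ with $\mathfrak g(0)=I$. As $z\to0$, we have $\operatorname{Im}\Psi=v\cdot\eta+o(|\eta|)$ for some $v\in\mathbb R^m$ with $|v|>1$. Let $C$ be the convex hull of $v$ and the unit ball. Choose $\theta<1$ with $\operatorname{vol}(\theta C)>\kappa_m$, and let
$$h(\eta)=\theta\max(|\eta|,v\cdot\eta)$$
be the support function of $\theta C$. By (3.5), $V\ge h(\eta)$ near $0$.

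There, the psh functions $\max(V,h+\varepsilon)$ decrease to $V$ as $\varepsilon\downarrow0$. Each of them equals $h+\varepsilon$ near $\mathbb R^m$, because $V$ is upper semicontinuous and vanishes on $\mathbb R^m$. The real Monge–Ampère measure of $h$ is a point mass $\operatorname{vol}(\theta C)$ at the origin. So $(dd^ch)^m$ is the measure $m!(2\pi)^{-m}\operatorname{vol}(\theta C)\,d\xi$ on $\mathbb R^m$. Passing to the limit gives
$$\widehat\omega\,d\sigma\ge(2\pi)^{-m}\operatorname{vol}(\theta C)\,d\xi$$
near $0$. On the other hand, $c^md\sigma$ is the volume form of $\mathfrak g$, so $u\,d\sigma=(2\pi)^{-m}(\kappa_m+o(1))\,d\xi$ as $\xi\to0$. ∎

### 3.4. Rigidity property

Let $\rho$ be the Riemannian distance of $\mathfrak g$ on $U$. Its square is analytic near the diagonal. Continuing $\rho^2$ to complex points is a device from the theory of Grauert tubes [7, 12], although we need no theorem from that theory.

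**Lemma 3.5.** *Suppose that $\widehat\omega=u$ on a subset of $U$ of positive measure. Then*
$$\rho(x,y)=\Theta_x(\|y-x\|)\tag{3.6}$$
*for all $(x,y)$ in a neighborhood of the diagonal of $U\times U$.*

*Proof.* Put $R(x,y)=H(x,y)-\rho(x,y)^2=O(\|y-x\|^3)$, and suppose that the conclusion fails. There is then a least $k\ge2$ such that the Taylor term $R_{k+1}(x;\cdot)$ of order $k+1$ of $R(x,\cdot)$ at $x$ is not identically zero on $U$. This term is an analytic tensor on the connected manifold $U$, so it is nonzero at almost every point. Let $x_0$ be such a point. We construct a function $\Psi$ as in Lemma 3.4. This will give $\widehat\omega>u$ a.e. on $U$, a contradiction.

*Step 1: coordinates.* Choose a $\mathfrak g$-unit vector $v$ with $\beta:=R_{k+1}(x_0;v)\ne0$. Take analytic Fermi coordinates $(x_1,x')$, centered at $x_0$, for a hypersurface orthogonal to $v$. We may assume that $\partial_1=v$ at $0$ and
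$$\mathfrak g=dx_1^2+\sum_{j,l\ge2}\mathfrak g_{jl}\,dx_jdx_l,\qquad\mathfrak g(0)=I.$$
If $m=1$, the primed variables are absent. Near $0$ we have $\rho(x,y)\ge|y_1-x_1|$, with equality when $y'=x'$. Hence
$$\rho(x,y)^2=(y_1-x_1)^2+(y'-x')^TQ(x,y)(y'-x'),$$
where $Q$ is analytic and $Q(0,0)=I$. Continuing in $y$ and writing $w=z-x$, we get
$$H(x,z)=w_1^2+w'^TQ(x,z)w'+R_{k+1}(x;w)+O(|w|^{k+2}).\tag{3.7}$$
Let $D_\varepsilon=\{\xi+i\eta:\ |\xi|<\varepsilon,\ |\eta|<\varepsilon/2\}$.

*Step 2: a gain in a cone.* We claim that there are $\gamma>0$ and $\lambda\in(0,\frac14]$ such that, for all small $\varepsilon$,
$$V(z)\ge\eta_1+\gamma\eta_1^k\qquad\text{if }z\in\overline{D_\varepsilon}\text{ and }|\eta'|\le\lambda\eta_1.\tag{3.8}$$
As $a$ ranges over $\mathbb R$, the argument of $\zeta=a+i$ ranges over $(0,\pi)$. Since $k\ge2$, we can fix $a$ with $\beta\operatorname{Im}\zeta^k>0$, whatever the sign of $\beta$.

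We may assume $\eta_1>0$. Put $p=\eta'/\eta_1$, and use the shifted center $x=(\xi_1-a\eta_1,\xi')$. Then $w=\eta_1(\zeta,ip)$, and (3.7) becomes
$$H(x,z)=\eta_1^2\Big[\zeta^2-|p|^2\big(1+O(\varepsilon)\big)+\eta_1^{k-1}\big(\beta\zeta^{k+1}+O(\lambda+\varepsilon)\big)\Big].$$
The implied constants do not depend on $\lambda$, $\varepsilon$ or $z$. Take the square root close to $\eta_1\zeta$, and use $\operatorname{Im}(-1/\zeta)=|\zeta|^{-2}$. This gives
$$\frac{\operatorname{Im}\sqrt{H(x,z)}}{\eta_1}=1+|p|^2\Big(\frac1{2|\zeta|^2}+O(\lambda+\varepsilon)\Big)+\eta_1^{k-1}\Big(\frac\beta2\operatorname{Im}\zeta^k+O(\lambda+\varepsilon)\Big).$$
For small $\lambda$ and $\varepsilon$, (3.4) yields (3.8) with $\gamma=\frac\beta4\operatorname{Im}\zeta^k$. We now fix $\lambda$.

*Step 3: the barrier.* Put $\tau=3^{1-k}\gamma/2$ and
$$\Psi(z)=z_1+\tau\varepsilon^{k-1}\chi(z),\qquad\chi(z)=z_1\big(1-2\,z\cdot z/\varepsilon^2\big).$$
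A direct computation gives
$$\operatorname{Im}\chi=\eta_1-\frac2{\varepsilon^2}\Big[\eta_1\big(|\xi|^2-|\eta|^2+2\xi_1^2\big)+2\xi_1\,\xi'\cdot\eta'\Big].$$
So $|\operatorname{Im}\chi|\le7|\eta|$ on $\overline{D_\varepsilon}$. If in addition $|\eta'|\le\lambda\eta_1$, then
$$\operatorname{Im}\chi\le2\eta_1\big(1-|\xi|^2/\varepsilon^2\big).\tag{3.9}$$
We check that $\operatorname{Im}\Psi\le V$ on $\partial D_\varepsilon$ when $\varepsilon$ is small. There are three cases.

- Outside the cone $|\eta'|\le\lambda\eta_1$, we have $\operatorname{Im}\Psi\le\big((1+\lambda^2)^{-1/2}+7\tau\varepsilon^{k-1}\big)|\eta|$. This is at most $V$ by (3.5).
- In the cone with $|\xi|=\varepsilon$, (3.9) and (3.8) give $\operatorname{Im}\Psi\le\eta_1\le V$.
- In the cone with $|\eta|=\varepsilon/2$, we have $\eta_1\ge\varepsilon/3$. Therefore $\operatorname{Im}\Psi\le\eta_1+2\tau\varepsilon^{k-1}\eta_1\le\eta_1+\gamma\eta_1^k\le V$.

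*Step 4: comparison.* Fix such an $\varepsilon$. For $s>0$, the closure of the open set $O_s=D_\varepsilon\cap\{\operatorname{Im}\Psi>s\}$ avoids $\mathbb R^m$. Step 3 and $V\ge0$ show that the pluriharmonic function $\operatorname{Im}\Psi-s$ is at most $V$ on $\partial O_s$. By maximality of $V$, the same holds in $O_s$. Letting $s\downarrow0$ gives $\operatorname{Im}\Psi\le V$ on $D_\varepsilon$. Finally,
$$\|\nabla\Psi(x_0)\|=(1+\tau\varepsilon^{k-1})\,c(x_0)>c(x_0),$$
so Lemma 3.4 applies. ∎

**Lemma 3.6.** *Under the hypothesis of Lemma 3.5, $U$ is an open subset of a Veronese manifold $M\subset\Omega$, and $S_x=[0,(\operatorname{diam}M)^2]$ for all $x\in U$.*

*Proof. Step 1: $\Theta_x$ does not depend on $x$.* Since $\rho$ is symmetric, (3.1) and (3.6) give
$$\sum_{j\ge0}\big(c_j(x)-c_j(y)\big)\|y-x\|^{2j}=0$$
near the diagonal. If $c_0,\dots,c_{j-1}$ are constant, then $c_j(y)-c_j(x)=O(\|y-x\|^2)$, so $dc_j=0$. By induction, $\Theta_x=\Theta$ and $c(x)=c$ are independent of $x\in U$.

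*Step 2: geodesics are circles.* The metric $\mathfrak g$ is now a constant multiple of the induced metric. Let $\varphi$ be a geodesic of $U$ with unit Euclidean speed. For small $s,s'$, (3.6) reads
$$\|\varphi(s)-\varphi(s')\|^2=F(s-s'),\qquad F(s):=\big(\Theta^{-1}(cs)\big)^2.\tag{3.10}$$
Differentiating gives $F^{(j+2)}(s)=2(-1)^j\varphi'(s)\cdot\varphi^{(j+1)}(0)$ for all $j\ge0$. These functions lie in the span of the $d$ coordinates of $\varphi'$. So $F$ solves a nontrivial linear differential equation with constant coefficients. It therefore extends to an entire function of exponential type, which is even and nonconstant.

Fix $x\in U$. By (3.1), near $0$ and hence on all of $\mathbb C$,
$$P_x(F)^2\,(F')^2=c^2F\,A_x(F).$$
Suppose that $S_x$ has a gap. Then $P_x(\beta_1)=0$ while $\beta_1A_x(\beta_1)\ne0$, so $F$ omits the value $\beta_1$. By Hadamard's theorem, $F-\beta_1$ is the exponential of an affine function. This is impossible for a nonconstant even function.

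Hence $S_x=[0,b]$ with $b=4/c^2$, and $F(s)=b\sin^2(s/\sqrt b)$. By (3.10), $\varphi$ is locally congruent to an arc of a circle of diameter $\sqrt b$. Being analytic, it stays on that circle. So $U$ is an open subset of a Veronese manifold $M$ of diameter $\sqrt b$. This is immediate if $m=1$ and follows from Theorem 2.6 if $m\ge2$.

*Step 3: no part of $M$ is missing.* The Zariski closure of the connected analytic manifold $M$ is that of $U$, namely $Z_i$. As $M$ is a real algebraic set, $Z_i\cap\mathbb R^d=M$.

Suppose that $y\in M\setminus\Omega$, and choose $0<a<a_y$. Then $g_y(\Omega\cap Z_i)\subset[a,b]$. As in Lemma 3.3, $V$ dominates the Green function of $[a,b]$ composed with $g_y$. Almost every $x_0\in U$ satisfies $a<g_y(x_0)<b$. Near such a point, the function
$$\Psi=\arccos\frac{a+b-2g_y}{b-a}$$
is holomorphic, is real on $\Omega$, and satisfies $|\operatorname{Im}\Psi|\le V$. Along a geodesic circle of $M$ starting at $y$ we have $g_y=F(s)$, so $\|\nabla g_y\|\ge c\sqrt{g_y(b-g_y)}$. Therefore, at $x_0$,
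$$\|\nabla\Psi\|=\frac{\|\nabla g_y\|}{\sqrt{(g_y-a)(b-g_y)}}\ge c\sqrt{\frac{g_y}{g_y-a}}>c.$$
By Lemma 3.4, $\widehat\omega>u$ a.e. on $U$, contrary to the hypothesis. ∎

The converse uses the classical fact that reproducing kernels on two-point homogeneous spaces are zonal.

**Lemma 3.7.** *If $M\subset\Omega$ is an $m$-dimensional Veronese manifold, then $\widehat\omega=\kappa_m(\pi\operatorname{diam}M)^{-m}$ a.e. on $M$.*

*Proof.* The Zariski closure of $M$ is a component $Z_i$, and $\Omega\cap Z_i=M$. By Lemma 3.2, the restriction of $\widehat\omega$ to $M$ depends only on $(Y_i,K_i)$. So we may assume that $\Omega=M$ and that $f$ is constant.

Euclidean distance on $M$ is a strictly increasing function of geodesic distance. Hence every isometry of $M$ extends to a Euclidean isometry and preserves $\mathcal P_n|_M$. The minimizer defining $\widehat\Lambda_n(x)$ is unique in $\mathcal P_n|_M$, so it is invariant under the stabilizer of $x$. By two-point homogeneity, it is a function of $g_x$.

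On a geodesic circle through $x$, this minimizer is an even trigonometric polynomial of degree at most $n$ in the angle from $x$. It is therefore a polynomial of degree at most $n$ in $g_x$. Thus $\widehat\omega_n=u_n$ for all $n$, and Lemma 3.1 gives the value of the limit. ∎

Let $\Omega^*$ be the set of points $x$ that lie on an $m$-dimensional Veronese manifold $M\subset\Omega$ for which
$$\{\|y-x\|:\ y\in\Omega\}\setminus[0,\operatorname{diam}M]\quad\text{is finite.}$$
There are only finitely many such $M$, and $\Omega^*$ is semialgebraic. If $\Omega$ is connected, the condition simply says that $\sqrt{b_x}=\operatorname{diam}M$.

**Theorem 3.8.** *Let $E\subset\Omega$ be a Borel set with $\mu(E)>0$. The limit $\operatorname{eff}(E)=\lim_n\operatorname{eff}_n(E)$ exists, is positive, and does not depend on $f$. The following are equivalent:*

*(i) $\operatorname{eff}(E)=1$;*

*(ii) $\widehat\Lambda_n(x)/\Lambda_n^{\nu_x}(0)\to1$ in measure on $E$;*

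*(iii) the convergence in (ii) holds along some subsequence;*

*(iv) $\mu(E\setminus\Omega^*)=0$.*

*Moreover, with $c$ as in (3.1),*
$$\operatorname{eff}(\Omega)=\frac2{\delta\,|\mathbb S^m|}\int_\Omega c(x)^m\,d\sigma(x).\tag{3.11}$$

*Proof.* By Lemma 3.2 and (3.3),
$$\operatorname{eff}_n(E)\to\int_Eu\,d\sigma\Big/\int_E\widehat\omega\,d\sigma>0,$$
and neither $u$ nor $\widehat\omega$ depends on $f$. Formula (3.11) follows from $\int\widehat\omega\,d\sigma=\delta/m!$ and the identity $m!\,\kappa_m|\mathbb S^m|=2(2\pi)^m$.

Applying Lemma 3.6 to each cell shows that $\{u=\widehat\omega\}\subset\Omega^*$ up to a null set. Conversely, at $x\in\Omega^*\cap\Omega^\circ$ we have $c(x)=2/\operatorname{diam}M$. So Lemma 3.7 gives $u=\widehat\omega$ a.e. on $\Omega^*$. Since $u\le\widehat\omega$, (i) and (iv) are equivalent.

If (i) holds, the nonnegative functions $\widehat\omega_n-u_n$ tend to zero in $L^1(E)$. As $u_n\to u>0$, we get (ii), and hence (iii). If (iii) holds, then $\widehat\omega_n\to u$ in measure on $E$ along a subsequence. By uniform integrability, this subsequence converges in $L^1(E)$, which gives (i). ∎

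**Remark 3.9.** The inequality $\Lambda_{2n}^\mu(x)\le\Lambda_n^{\nu_x}(0)$ of [8] is never asymptotically exact on a set $E$ of positive measure. Otherwise, by (2.1) and Theorem 3.8, we could assume that $E\subset M\cap\Omega^*$ for a Veronese manifold $M$. Lemma 3.2 also holds for ordinary polynomials, with $Z$ in place of $\widehat Z$. On $M$ the two constructions agree, because $\|y\|^2$ is affine there. So $n^{-m}f/\Lambda_{2n}^\mu$ would tend weakly in $L^1(E)$ to $2^mu$ and in measure to $u$, which is impossible.

**Remark 3.10.** Equality at one point, or in finitely many degrees, is not rigid. For the uniform measure on a ball, the two functions agree at the center for every $n$, by rotation invariance. Next, remove a small open cap from a sphere. A small polynomial correction of the density restores all moments up to a prescribed degree $2N$. The two functions then agree on the whole support for $n\le N$, although $\Omega^*$ is empty.

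### 3.5. Example: the flat torus

Let $\Omega=\mathbb S^1\times\mathbb S^1\subset\mathbb R^4$. Here $\delta=4$, $b_x=8$ and $c=1/\sqrt2$. The torus is homogeneous, so $\Theta_x$ does not depend on $x$. However, two points at arclength $s$ on a coordinate circle satisfy
$$\Theta(\|y-x\|)=2\arcsin\frac{\sin(s/2)}{\sqrt2}=c\Big(s-\frac{s^3}{48}+O(s^5)\Big).$$
So (3.6) fails at order $k=3$. Formula (3.11) measures the resulting loss:
$$\operatorname{eff}(\Omega)=\frac2{4\cdot4\pi}\cdot\frac12\cdot4\pi^2=\frac\pi4.$$
By contrast, the real Veronese surface of diameter $2$ has $\delta=4$, $c=1$ and area $8\pi$, and (3.11) gives $1$.

## 4. Efficiency on standard classes of supports

For connected $\Omega$, (3.11) becomes
$$\operatorname{eff}(\Omega)=\frac{2^{m+1}}{\delta\,|\mathbb S^m|}\int_\Omega b_x^{-m/2}\,d\sigma(x)\le1.\tag{4.1}$$
By Theorem 3.8 and the continuity of $b_x$, equality holds exactly when $\Omega$ is a finite union of $m$-dimensional Veronese manifolds, each with the same diameter as $\Omega$.

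### 4.1. Smooth manifolds

For closed manifolds, the semialgebraic assumption can be dropped.

**Theorem 4.1.** *Let $\Omega\subset\mathbb R^d$ be any compact connected smooth submanifold without boundary, of dimension $m\ge1$, carrying a positive continuous probability density. Then $\operatorname{eff}_n(\Omega)$ converges. The limit is given by (4.1) if $\Omega$ is semialgebraic, and it is zero otherwise. It equals one if and only if $\Omega$ is a Veronese manifold.*

*Proof.* Suppose first that the Zariski closure $Z$ has dimension $m$. Its singular locus $\Sigma$ meets $\Omega$ in a nowhere dense set. The set $\Omega\setminus\Sigma$ is open and closed in the $m$-manifold $(Z\setminus\Sigma)\cap\mathbb R^d$, so it is a union of connected components of a semialgebraic set. Its closure $\Omega$ is therefore semialgebraic, and (4.1) applies. An $m$-dimensional Veronese manifold contained in $\Omega$ is open and closed in $\Omega$, and hence equals $\Omega$.

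Suppose now that $\dim Z>m$. Then $\Omega$ is not semialgebraic, and $N_n\ge\binom{n+m+1}{m+1}$. By compactness, there are $w_0,t_0>0$ such that $d\nu_x\ge w_0t^{m/2-1}dt$ on $[0,t_0]$ for all $x\in\Omega$. Theorem 2.3 and monotonicity in the measure give $\Lambda_n^{\nu_x}(0)^{-1}=O(n^m)$ uniformly. Thus $\operatorname{eff}_n(\Omega)=O(1/n)$. ∎

### 4.2. Full-dimensional supports

**Theorem 4.2.** *Let $\Omega$ be as in Section 2.1, connected, with $m=d$. Then*
$$\operatorname{eff}(\Omega)\le e_d:=\frac{|\mathbb S^{d-1}|}{|\mathbb S^d|}\int_0^1\frac{2t^{d-1}}{2-t}\,dt,$$
*with equality if and only if $\Omega$ is a ball. As $d\to\infty$, $e_d\sim\sqrt{2/(\pi d)}$.*

*Proof.* Here $\widehat Z$ is a quadric, so $\delta=2$. By scale invariance, we may assume $|\Omega|=\kappa_d$. Let $\Omega_r=\{x\in\Omega:\ \sqrt{b_x}\le r\}$. The difference set $\Omega_r-\Omega$ lies in the ball of radius $r$ about the origin. The Brunn–Minkowski inequality therefore gives
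$$|\Omega_r|\le\kappa_d\min\{1,(r-1)_+\}^d.$$
For the unit ball, $\sqrt{b_x}=1+\|x\|$, and this is an equality for every $r$. Since
$$\int_\Omega b_x^{-d/2}\,dx=d\int_0^\infty r^{-d-1}|\Omega_r|\,dr,$$
the ball maximizes (4.1). Polar coordinates and the substitution $t=2\|x\|/(1+\|x\|)$ show that its efficiency is $e_d$.

If equality holds, then $\Omega_r\ne\emptyset$ for every $r>1$. By compactness, $\Omega$ lies in a closed unit ball. Being closed and of volume $\kappa_d$, it equals that ball. Finally, $|\mathbb S^{d-1}|/|\mathbb S^d|\sim\sqrt{d/(2\pi)}$, and the integral defining $e_d$ is asymptotic to $2/d$. ∎

Table 1 collects some values. The bound for the cube $[-1,1]^d$ follows from (4.1), the inequality $b_x\ge d$ and Stirling's formula.

**Table 1.** Limiting efficiency, for any positive continuous density.

| Support | $\operatorname{eff}(\Omega)$ |
|---|---|
| Round sphere or Veronese projective space | $1$ |
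| Flat torus $\mathbb S^1\times\mathbb S^1$ | $\pi/4\approx0.785$ |
| Interval | $(2\log2)/\pi\approx0.441$ |
| Disk | $2\log2-1\approx0.386$ |
| Ball in $\mathbb R^3$ | $(16\log2-10)/\pi\approx0.347$ |
| Ball in $\mathbb R^d$ | $\sim\sqrt{2/(\pi d)}$ |
| Cube in $\mathbb R^d$ | $\le(8/(\pi e))^{d/2+o(d)}$ |

### 4.3. Outliers

Outside a connected support, no geometry is lossless. The reason is that the query point is not the best center for the distance function.

**Theorem 4.3.** *Let $\Omega$ be as in Section 2.1 and connected. For Lebesgue almost every $x\notin\Omega$,*
$$\limsup_{n\to\infty}\big(\widehat\Lambda_n(x)/\Lambda_n^{\nu_x}(0)\big)^{1/n}<1.$$

*Proof.* If $a_y<b_y$, the first paragraph of the proof of Lemma 3.1 shows that $\nu_y$ is regular on $[a_y,b_y]$. So, by [17, Chapter 3], for $t<a_y$,
$$\Lambda_n^{\nu_y}(t)^{1/(2n)}\to e^{-J(y,t)},\qquad J(y,t)=\operatorname{arccosh}\frac{a_y+b_y-2t}{b_y-a_y}.$$
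Almost every $x\notin\Omega$ is a point of differentiability of $\operatorname{dist}(\cdot,\Omega)$. At such a point the gradient $v$ is a unit vector and the nearest point of $\Omega$ is unique. In particular, $a_x<b_x$.

For $y=x+sv$ with $s\downarrow0$, we have $\sqrt{a_y}=\sqrt{a_x}+s+o(s)$ and $\sqrt{b_y}\le\sqrt{b_x}+s$. So $a_y/b_y$ exceeds $a_x/b_x$ by at least a positive multiple of $s$. Hence $J(y,s^2)>J(x,0)$ for small $s>0$. Since $q\circ g_y\in\mathcal P_n$ whenever $\deg q\le n$, we have $\widehat\Lambda_n(x)\le\Lambda_n^{\nu_y}(s^2)$. The result follows. ∎

## 5. Conclusion

On a semialgebraic support, the UCF retains a positive limiting fraction of the mean lifted score, and this fraction depends only on the geometry. It retains the whole score, even on a small set of positive measure, only on complete round spheres and Veronese projective spaces.

These results concern the population score as the degree grows. They give no convergence rate and do not measure detection accuracy on finite samples. Two questions remain open here. The first is whether balls are still optimal in Theorem 4.2 when disconnected supports are allowed. The second is whether an efficiency close to one forces a support of bounded complexity to be close, in a suitable sense, to a union of Veronese manifolds.

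## References

[1] E. Bedford and B. A. Taylor, *The complex equilibrium measure of a symmetric convex set in $\mathbb R^n$*, Trans. Amer. Math. Soc., 294 (1986), pp. 705–717.

[2] R. Berman, S. Boucksom, and D. Witt Nyström, *Fekete points and convergence towards equilibrium measures on complex manifolds*, Acta Math., 207 (2011), pp. 1–27.

[3] R. J. Berman and J. Ortega-Cerdà, *Sampling of real multivariate polynomials and pluripotential theory*, Amer. J. Math., 140 (2018); arXiv:1509.00956.

[4] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[5] T. Danka, *Universality limits for generalized Jacobi measures*, Adv. Math., 316 (2017); arXiv:1605.04275.

[6] T. Danka and V. Totik, *Christoffel functions with power type weights*, J. Eur. Math. Soc., 20 (2018), pp. 747–796.

[7] V. Guillemin and M. Stenzel, *Grauert tubes and the homogeneous Monge–Ampère equation*, J. Differential Geom., 34 (1991), pp. 561–570.

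[8] F. Grivet, D. Henrion, J.-B. Lasserre, and L. Travé-Massuyès, *Scalable anomaly detection via a univariate Christoffel function*, arXiv:2606.12483, 2026.

[9] X. Huang, *Polynomial spaces are locally Paley–Wiener: spectral geometry and sampling redundancy*, arXiv:2611.25844, 2026.

[10] A. Kroó and D. S. Lubinsky, *Christoffel functions and universality in the bulk for multivariate orthogonal polynomials*, Canad. J. Math., 65 (2013), pp. 600–620.

[11] J. B. Lasserre, E. Pauwels, and M. Putinar, *The Christoffel–Darboux Kernel for Data Analysis*, Cambridge University Press, 2022.

[12] L. Lempert and R. Szőke, *Global solutions of the homogeneous complex Monge–Ampère equation and complex structures on the tangent bundle of Riemannian manifolds*, Math. Ann., 290 (1991), pp. 689–712.

[13] J. A. Little, *Manifolds with planar geodesics*, J. Differential Geom., 11 (1976), pp. 265–285.

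[14] R. A. E. Mendes, *Diameter and focal radius of submanifolds*, arXiv preprint.

[15] A. Petrunin, *Veronese minimizes normal curvatures*, arXiv:2408.05909, 2024.

[16] K. Sakamoto, *Planar geodesic immersions*, Tôhoku Math. J., 29 (1977), pp. 25–56.

[17] H. Stahl and V. Totik, *General Orthogonal Polynomials*, Cambridge University Press, 1992.

[18] M. Klimek, *Pluripotential Theory*, Clarendon Press, Oxford, 1991.

[19] H. Widom, *Extremal polynomials associated with a system of curves in the complex plane*, Adv. Math., 3 (1969), pp. 127–232.
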